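# Maximum and Sorting in Two Layers with Small Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Siu and Bruck showed that three layers of threshold elements with small weights find the maximum of $n$ $n$-bit numbers in polynomial size. We study the cost of using only two layers.

When the output weights are polynomially bounded, $MAXIMUM$ needs $2^{\Omega(\sqrt n)}$ elements, whatever the first-layer weights are, and $2^{O(\sqrt n\log n)}$ small-weight elements suffice. For $SORTING$ the corresponding size is $2^{\Theta(n\log n)}$.

We then allow arbitrary output weights. Each first-layer element may have arbitrary weights on $n^{1-\delta}$ of the numbers, but its other weights must be integers of magnitude at most $2^{n^{\delta/200}}$. For numbers of $w\le n^{\delta/200}$ bits, such a network needs at least $2^w/n$ elements to find the maximum. Thus the network that tests every number against every possible value is optimal to within a factor $n^2$.

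## 1 Introduction

Large weights in a threshold network can be exchanged for extra layers. Siu and Bruck [21] proved a general result of this kind, and Goldmann, Håstad and Razborov [11] showed that one extra layer is enough. Using harmonic analysis, [21] also gave small-weight networks of polynomial size and depth 3 for $MAXIMUM$, and depth 4 for $SORTING$. The latter depth was reduced to 3 in [22]. How large must these networks become if only two layers are allowed, and do large weights help?

**Threshold Circuits:** A *threshold gate* outputs 1 if a linear form in its input bits is at least a given threshold, and 0 otherwise. A *depth-two circuit* of *size* $s$ computes
$$\operatorname{sgn}\Big(a_0+\sum_{j=1}^s a_jg_j(x)\Big),$$
where the $g_j$ are threshold gates and the sum is never zero. An input wired to the output counts as a gate. If the $a_j$ are integers, the *output weight* is $\sum_{j\ge0}|a_j|$. Every threshold gate with $v\ge2$ inputs can be realized with integer weights of magnitude $2^{O(v\log v)}$ [16]. Logarithms are to base 2.

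**Earlier Bounds:** That $SORTING$ needs depth 3 with small weights was shown in [22], using the lower bound of [13] for inner product. We know of no earlier bound for it whose exponent grows faster than $n$.

For $MAXIMUM$, consider numbers whose binary expansions consist of bits $a_i,b_i$ followed by the index $i$. Their maximum reveals the last $i$ with $a_i=b_i=1$. A discrepancy bound of Buhrman, Vereshchagin and de Wolf [7], which builds on Beigel [2], therefore gives output weight $2^{\Omega(n^{1/3})}$.

For arbitrary output weights and small first-layer weights, the standard method is to bound the sign-rank [8, 10, 19]. The lower bound of Hansen and Podolskii [14] for polynomials over $\{1,2\}$ is likewise insensitive to the magnitudes involved. Such methods cannot work for $MAXIMUM$. Its last bit is given by the sign of
$$\sum_{i=1}^n\big(-(n+1)\big)^{x_i},\tag{1}$$
which has rank at most $n$ under every partition of the input bits.

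**Main Results:** For small output weights, Theorem 1 determines the exponent of the size of $MAXIMUM$ up to a logarithmic factor. Theorem 2 determines it for $SORTING$ up to a constant factor.

The values of (1) are doubly exponential in the length of the numbers. Theorem 3 shows that, given sufficiently many numbers, every representation of low rank has this feature. Doubly exponential weight bounds were known for polynomials of restricted degree [17], whereas here only ranks are restricted.

Theorem 4 deduces the bound for arbitrary output weights. Its first layer may contain all small-weight gates, together with any large-weight gates that read at most $n^{1-\delta}$ numbers. In particular, it may compare any two inputs exactly.

## 2 Main Results

**Definition:** For nonnegative integers given in binary, let
$$MAX(x_1,\dots,x_n)=(-1)^{\max_i x_i}.$$
This is the last output bit of $MAXIMUM$. A real function $F$ *represents* $f$ if $fF>0$ everywhere.

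We use Markov's inequality: a real polynomial $p$ of degree at most $d$ satisfies $\max|p'|\le(2d^2/\lambda)\max|p|$ on an interval of length $\lambda$.

**Spectral representation with arbitrary frequencies:** Write the input bits as signs $y_b\in\{1,-1\}$. A *character* is a function $\exp(\mathrm i\sum_b\theta_by_b)$ with real $\theta_b$. Let $\|F\|_*$ be the infimum of $\sum|c_j|$ over all finite expansions $F=\sum c_j\chi_j$ in characters. Clearly $|F|\le\|F\|_*$.

As in [21], $\|F\|$ denotes the sum of the absolute values of the coefficients of $F$ in the parity basis. This norm is submultiplicative.

**Lemma 1** *If $f$ has $v\ge2$ input bits and a depth-two circuit of output weight $W$, then $f$ is represented by a function $F$ with $|F|\ge1$ and $\|F\|_*=O(Wv\log v)$.*

*Proof.* Each gate tests whether an integer linear form lies in an interval modulo $Q$, for some $Q=2^{O(v\log v)}$. The Fourier coefficients of an interval in $\mathbb Z_Q$ have absolute sum $O(\log Q)$. Take $F=a_0+\sum a_jg_j$. ∎

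The next lemma is the sampling argument of Bruck and Smolensky [6].

**Lemma 2** *If $f$ has $v$ input bits and $fF\ge1/2$, then $f$ has a depth-two circuit of size $O(v^2\|F\|^2)$ with weights in $\{0,\pm1,\pm2\}$ and thresholds of magnitude at most $v$.*

*Proof.* Sample $O(v\|F\|^2)$ signed parities with probabilities proportional to the absolute values of their coefficients in $F$. By Hoeffding's inequality and a union bound, some sample has a sum that represents $f$. The parity of a set $S$ of bits is $1+2\sum_{j=1}^{|S|}(-1)^jg_j$, where $g_j$ tests whether at least $j$ of them are 1. Constant terms are supplied by constant gates. ∎

For the lower bound we hide a number among random ones, in the spirit of the selectors of [15, 20]. Put
$$e_0=2^{n-1},\qquad e_v=2^{n-1}+2^v+(v\bmod2)\quad(1\le v\le n-2).$$
A *block* consists of $B=385$ pairs of $n$-bit numbers. The distribution $\mathcal D_v$ on a block is as follows. A uniformly chosen pair receives $e_v$ and its bitwise complement, in random order. Every other number has leading bit 0 and uniformly random remaining bits. The maximum of the block is then $e_v$.

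**Lemma 3** *Let $\chi$ be a character on a block and let $\varphi(v)=\mathbb E_{\mathcal D_v}\chi$. For every $v$,*
$$|\varphi(0)|+2|\varphi(v)-\varphi(0)|\le1.$$

*Proof.* Let $\kappa_j$ be the product of $|\cos\theta_b|$ over the non-leading bits of pair $j$. Exchanging the two numbers of the chosen pair negates all its signs. Hence
$$\varphi(0)=\frac1B\sum_j\pi_j\cos\beta_j,\qquad \varphi(v)=\frac1B\sum_j\pi_j\cos(\beta_j+\Delta_j).$$
Here $|\pi_j|=\prod_{i\ne j}\kappa_i$, the number $\beta_j$ is real, and $\Delta_j$ is a sum of at most four terms $\pm2\theta_b$ over non-leading bits of pair $j$.

Put $\epsilon_j=|\exp(\mathrm i\Delta_j)-1|$. Each of these bits has $|\sin\theta_b|\le\sqrt{1-\kappa_j^2}$, so $\epsilon_j^2\le64(1-\kappa_j^2)\le128(1-\kappa_j)$. Since $1-\cos\Delta_j=\epsilon_j^2/2$ and $|\sin\Delta_j|\le\epsilon_j$,
$$|\cos\beta_j|+2|\cos(\beta_j+\Delta_j)-\cos\beta_j|\le(1+\epsilon_j^2)|\cos\beta_j|+2\epsilon_j|\sin\beta_j|\le1+3\epsilon_j^2.$$
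The last step is Cauchy–Schwarz. The quantity in the lemma is thus at most
$$\frac1B\sum_j\big(1+384(1-\kappa_j)\big)\prod_{i\ne j}\kappa_i=\prod_i\kappa_i+\sum_j(1-\kappa_j)\prod_{i\ne j}\kappa_i.$$
This is the probability of at most one failure in independent trials with success probabilities $\kappa_j$. ∎

**Theorem 1** *Every depth-two circuit for $MAX$ on $n$ $n$-bit numbers has output weight $2^{\Omega(\sqrt n)}$, whatever its first-layer weights. Conversely, every bit of $MAXIMUM$ has a depth-two circuit of size $2^{O(\sqrt n\log n)}$ with weights in $\{0,\pm1,\pm2\}$.*

*Proof.* Form $k=\lfloor n/770\rfloor$ blocks and set the remaining numbers to zero. Put $d=\lfloor\sqrt{k/8}\rfloor$. By Lemma 1, it suffices to show that no $F$ representing $MAX$ has $|F|\ge1$ and $\|F\|_*<2^{d-1}$.

Suppose that one does. For $z\in\{1,\dots,n-2\}^k$, let $P(z)$ be the mean of $F$ when the blocks are drawn independently from $\mathcal D_{z_1},\dots,\mathcal D_{z_k}$. A character has mean
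$$\prod_i\big(\varphi_i(0)+(\varphi_i(z_i)-\varphi_i(0))\big).$$
Expand this product. By Lemma 3, the terms containing more than $d$ of the differences have absolute sum at most $2^{-d}$. Discard them for every character and take real parts. We obtain a sum $\tilde P$ of functions of at most $d$ coordinates each, with
$$1/2\le(-1)^{\max z}\tilde P(z)\le2^d.$$

We now use a doubling argument like that of [2], but reuse the same blocks at every step. Let $M(t)$ be the maximum of $|\tilde P|$ on $\{1,\dots,t\}^k$, attained at $z$. Choose $v\in\{t+1,t+2\}$ with parity opposite to that of $\max z$.

Replace each coordinate of $z$ by $v$ independently with probability $\rho$. Let $p(\rho)$ be the resulting mean of $\tilde P$, with its sign chosen so that $p(0)=M(t)$. Then $p$ has degree at most $d$, and $|p|\le M(t+2)$ on $[0,1]$. Any replacement reverses the sign of $\tilde P$, so
$$p(1/k)\le(1-1/k)^kM(t)\le M(t)/2.$$
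Markov's inequality gives $kM(t)/2\le2d^2M(t+2)$, whence $M(t+2)\ge2M(t)$. For large $n$ we have $2d+5\le n-2$, and $M(2d+5)\ge2^{d+1}$ is a contradiction.

For the upper bound, let $t_i$ count the numbers that beat $x_i$, with ties broken by index. Then $(t_1,\dots,t_n)$ is a permutation of $(0,\dots,n-1)$. Splitting a comparison according to the first differing bit shows that its indicator has spectral norm at most $n+1$. Hence $\|t_i/n\|\le n+1$.

We use a Chebyshev-type kernel, as in [4]. For $D=\lceil2\sqrt n\rceil$, define
$$p(\sin^2\phi)=\Big(\frac{\sin D\phi}{D\sin\phi}\Big)^4.$$
This polynomial has degree $2D-2$, and its coefficients have absolute sum $2^{O(D)}$. Also $p(0)=1$, and
$$\sum_{t=1}^{n-1}|p(t/n)|\le\sum_{t\ge1}\frac{n^2}{D^4t^2}<\frac12.$$
Let $y_i$ be the sign of the desired bit of $x_i$. Then $F=\sum_iy_i\,p(t_i/n)$ is within $1/2$ of the sign of that bit of the maximum. Since $\|F\|=2^{O(\sqrt n\log n)}$, Lemma 2 applies. ∎

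**Theorem 2** *For some output bit of $SORTING$ on $n$ $n$-bit numbers, every depth-two circuit has output weight at least $2^{(1/4-o(1))n\log n}$. Every output bit has a depth-two circuit of size $2^{O(n\log n)}$ with weights in $\{0,\pm1,\pm2\}$.*

*Proof.* An output bit is a sum, over the $n!$ orders, of an input sign times $n-1$ comparisons. Its spectral norm is at most $n!(n+1)^n$, so Lemma 2 gives the upper bound.

For the lower bound put $k=\lfloor(n-1)/2\rfloor$ and $M=\lfloor n/4\rfloor$. Let $a$ have binary expansion $(01)^M0\cdots0$. Fix $n-k$ inputs to $a,a+1,\dots,a+n-k-1$.

For the other inputs we use a distribution of the kind familiar from the study of comparison [5]. Choose $j\in\{1,\dots,M\}$ uniformly. Under $\mathcal D_+$ the number begins with $(01)^{j-1}10$, and under $\mathcal D_-$ it begins with $(01)^{j-1}00$. The remaining bits are uniform. For large $n$, these numbers lie respectively above and below all the fixed inputs.

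If $t$ of the $k$ free inputs lie above, the $(k+1)$-st smallest input is $a+t$. Let $F$ represent its last bit, with $|F|\ge1$. The integral of $F$ against the signed measure $((\mathcal D_--\mathcal D_+)/2)^{\otimes k}$ is then at least 1.

For a character on one number, index the frequencies from the leading bit. Then
$$\tfrac12\big|\mathbb E_{\mathcal D_-}\chi-\mathbb E_{\mathcal D_+}\chi\big|\le\frac1M\sum_{j=1}^M|\sin\theta_{2j-1}|\prod_{j<i\le M}|\cos\theta_{2i-1}|\le M^{-1/2},$$
because the squares of the summands add up to at most 1. Thus $\|F\|_*\ge M^{k/2}$, and Lemma 1 finishes the proof. ∎

**Large output weights:** Arrange the numbers as the rows of a bit array. A *section* of $F$ in a column is the function of that column obtained by fixing all other bits. We say that $F$ has *column rank* at most $r$ if, for every column, its sections span a space of dimension at most $r$.

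**Theorem 3** *Let $L$ be a sufficiently large integer and let $1\le m\le L$. Suppose $F$ represents $MAX$ on $L^{130}+1$ numbers of $m+4\lceil\log L\rceil$ bits and has column rank at most $2^L$. Then*
$$\frac{\max|F|}{\min|F|}>2^{2^m}.$$

We first force a moderate ratio using only the two leading columns. We then show that each further column nearly doubles the logarithm of that ratio.

Assume the theorem fails, and scale $F$ so that $\min|F|=A:=2^{2^L}$. Then $|F|\le A^2$. Lemmas 4–7 concern this $F$, with $L$ large and
$$k=L^{26},\quad N=k^5,\quad q=\frac1{2\sqrt k},\quad \ell=15L^2,\quad h=32\ell,\quad T=10L^3.$$
Fix one number, the *sentinel*, to $110\cdots0$. Call the other $N$ numbers *rows*. Each row has two leading *flags*, then $m$ *middle* bits, then a *tail*. The tail is long enough to hold any integer up to $T$. A row is *active* if both flags are 1.

Every finite family of vectors contains a basis of its span in which all members have coefficients of magnitude at most 1. Indeed, a basis of largest volume works, by Cramer's rule. We call it a *spanner*, following [1].

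For each column choose a spanner $f_1,f_2,\dots$ of the sections, and put $\alpha(u)=(f_1(u),f_2(u),\dots)$. Every section then has the form $f(u)=\langle\alpha(u),\beta\rangle$ with $|\beta|^2\le2^L$.

The following is a version of outlier removal [3, 9].

**Lemma 4** *Let $\mu$ be a probability distribution on a set $\Omega$ of values of one column. Let $Q_1,\dots,Q_t\subseteq\Omega$, with $1\le t\le2^{L^3}$, and put $C=2^{3L}t$. There is a set $G\subseteq\Omega$ with $\mu(G)\ge1/2$ and the following property. Put*
$$R_j=\mathrm{Id}+\sum_{v\in G\cap Q_j}\mu(v)\alpha(v)\alpha(v)^{\mathsf T}.$$
*Then, for every $j$, every $u\in G\cap Q_j$ and every section $f$,*
$$\alpha(u)^{\mathsf T}R_j^{-1}\alpha(u)\le C,\tag{2}$$
$$f(u)^2\le2C\sum_{v\in G\cap Q_j}\mu(v)f(v)^2.\tag{3}$$

*Proof.* Start with $G=\Omega$. As long as some $u$ violates (2) for some $j$, delete it. This multiplies $\det R_j$ by
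$$1-\mu(u)\alpha(u)^{\mathsf T}R_j^{-1}\alpha(u)\le\exp(-C\mu(u)),$$
and increases no other determinant.

Initially $\ln\det R_j\le2^L\ln(1+A^4)\le4\cdot2^{2L}$, and always $\det R_j\ge1$. The deleted mass is therefore at most $4t2^{2L}/C\le1/2$.

By (2) and Cauchy–Schwarz, $f(u)^2\le C\beta^{\mathsf T}R_j\beta$. Since $C|\beta|^2\le A^2/2\le f(u)^2/2$, we get (3). ∎

The next lemma lets us rewrite a middle column on nearly all of a fixed set of rows without losing much in $|F|$.

**Lemma 5** *There are a set $I$ of $k$ rows and nonempty sets $G_1,\dots,G_m$ of values of the middle columns with the following property. Let $S$ be a set of at most $\ell$ rows, let $u\in G_c$ vanish on $S$, and let $b\in\{0,1\}$. Then there is a list of at most $2^L$ points of $G_c$ such that:*

- *each listed point vanishes on $S$ and equals $b$ on all but at most $h$ rows of $I$;*
- *every section $f$ in middle column $c$ satisfies $|f(u')|\ge2^{-L^3/2}|f(u)|$ for some listed point $u'$.*

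*Proof.* Apply Lemma 4 to each middle column, with the uniform distribution and the sets $Q_S=\{u:u_S=0\}$ for $|S|\le\ell$. There are $t\le N^{\ell+1}$ such sets. This defines $G_c$.

For each $c$ and $S$ define a matrix-valued function
$$K_{c,S}(v)=R_S^{-1/2}\alpha(v)\alpha(v)^{\mathsf T}R_S^{-1/2}\quad\text{for }v\in G_c\cap Q_S,$$
and let it be zero elsewhere. By (2), its Frobenius norm is at most $C$. By Parseval and Cauchy–Schwarz, its Fourier coefficients of degree $j$ have Frobenius norms summing to at most $CN^{j/2}$.

A random $k$-set $I$ contains a given $j$-set with probability at most $(k/N)^j$. Since $mtC\le N^{3\ell}$, some $I$ satisfies
$$\sum_{c,S}\ \sum_{J\subseteq I,\ |J|>h}\|\widehat K_{c,S}(J)\|_{\rm Fr}\le mtC\sum_{j>h}k^{-3j/2}\le k^{15\ell-3h/2}\le\frac1{4k^h}.\tag{4}$$
Fix this $I$.

Now take $c,S,u,b$ as in the statement, and a section $f=\langle\alpha,\beta\rangle$. For $z\in\{0,1\}^I$ and uniform $v$, set
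$$\psi(z)=\frac{\mathbb E\big[f(v)^2\,1_{G_c\cap Q_S}(v)\mid v_I=z\big]}{\beta^{\mathsf T}R_S\beta}.$$
By (3), the numerator has mean at least $A^2/(2C)\ge|\beta|^2$. So $\psi$ has mean at least $1/2$.

Moreover, $\psi(z)$ is the quadratic form of $\mathbb E[K_{c,S}\mid v_I=z]$ at the unit vector in direction $R_S^{1/2}\beta$. By (4), $\psi$ is within $1/(4k^h)$ of a polynomial $p$ of degree at most $h$ with the same mean.

Let $M$ be the maximum of $|p|$ on the Hamming ball of radius $h$ about $(b,\dots,b)$. Complement the variables if $b=1$. By Möbius inversion, the coefficient of $\prod_{i\in J}z_i$ in $p$ has magnitude at most $2^{|J|}M$. This monomial has mean $2^{-|J|}$, and there are at most $k^h$ monomials. Hence $k^hM\ge1/2$.

Thus $\psi(z)\ge1/(4k^h)$ at some point $z$ of the ball. Some $v\in G_c\cap Q_S$ with $v_I=z$ therefore has
$$f(v)^2\ge\frac{\beta^{\mathsf T}R_S\beta}{4k^h}\ge\frac{f(u)^2}{4Ck^h}.$$

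For the list, take the points of a spanner of the vectors $\alpha(v)$, where $v\in G_c\cap Q_S$ and $v_I$ lies in the ball. Passing to the list loses at most another factor $2^L$. The total loss is $2^{L+1}\sqrt{Ck^h}=2^{O(L^2\log L)}\le2^{L^3/2}$. ∎

Divide $I$ as evenly as possible into *levels* $1,\dots,T$, and fix the tail of each row of $I$ to its level. Fix the flags and tails outside $I$ to zero.

For $D\subseteq I$, the two flag columns on $D$ are described by a pair $(X,Y)$ of subsets of $D$. The *measure* of a set of pairs is its probability when all these flags independently equal 1 with probability $q$. A *rectangle* is a set of pairs of the form $\mathcal A\times\mathcal B$.

Our starting ratio comes from the doubling argument of [2, 7] and a trace-norm estimate of the kind used in [18].

**Lemma 6** *Let $D\subseteq I$ contain at least $k/(2T)$ rows of every level. Let $\Phi(X,Y)$, for $X,Y\subseteq D$, be a matrix of rank at most $2^L$. Suppose that:*

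- *$\Phi$ does not take both signs on disjoint pairs;*
- *$(-1)^j\Phi(X,Y)\ge0$ whenever $j$ is the highest level meeting $X\cap Y$;*
- *$|\Phi|\ge a>0$ on a set of disjoint pairs of measure at least $2^{-\ell}$.*

*Then $\max|\Phi|\ge2^{3L^3}a$.*

*Proof.* Suppose $M=\max|\Phi|<2^{3L^3}a$. Put $\xi(x)=(x-q)/\sqrt{q(1-q)}$ and $\rho_0=-q/(1-q)$. For $\rho_1,\dots,\rho_T\in[\rho_0,1/2]$, define
$$P(\rho_1,\dots,\rho_T)=\mathbb E\Big[\Phi(X,Y)\prod_{i\in D}\big(1+\rho_{{\rm level}(i)}\,\xi(X_i)\xi(Y_i)\big)\Big].$$
The product is a probability density, so $|P|\le M$. Under this density the rows are independent, and a row of level $j$ is active with probability $q(1-q)(\rho_j-\rho_0)$.

Expand $\Phi$ in the orthonormal basis $\prod_{i\in J}\xi(X_i)\prod_{i\in J'}\xi(Y_i)$. The coefficient matrix has rank at most $2^L$ and Frobenius norm at most $M$, hence trace norm at most $2^{L/2}M$. The coefficients of the polynomial $P$ are obtained by grouping the diagonal entries of this matrix. Their absolute sum is therefore at most $2^{L/2}M$.

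When all $\rho_j=\rho_0$, the density is supported on disjoint pairs. On each such pair it is at least $1-kq^2/(1-q)^2\ge1/2$. At this point
$$|P|\ge2^{-\ell-1}a\ge\epsilon M,\qquad\text{where }\epsilon=2^{-4L^3}.$$

Suppose we have reached a point where $|P|=b\ge\epsilon M$ and $\rho_j=\rho_0$ for all $j>2t$. Choose $j\in\{2t+1,2t+2\}$ so that $(-1)^j$ is opposite to the sign of $P$. Let $p$ be $\pm P$ as a function of $\rho_j$, with $p(\rho_0)=b$. Put $d=5L^3$ and $\theta=1/(20d^2)$.

At $\rho_j=\rho_0+\theta$, the probability that level $j$ has no active row is at most
$$\exp\big(-\theta q(1-q)k/(2T)\big)=\exp(-\Omega(L^4))\le\epsilon/10.$$
No higher level has an active row. Hence $p(\rho_0+\theta)\le b/10$.

The truncation $\tilde p$ of $p$ to degree $d$ has error at most $2^{L/2-d}M\le b/10$ on $[\rho_0,1/2]$. Markov's inequality gives
$$\max|\tilde p|\ge\frac{0.7\,b}{4d^2\theta}=3.5\,b.$$
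So we can choose $\rho_j$ with $|P|\ge2b$. After $T/2=5L^3$ such steps we have $|P|>M$, a contradiction. ∎

**Definition:** A *frame of depth $c$* consists of a set $D\subseteq I$ with $|I\setminus D|\le2ch$, values for all flags outside $D$, and values for the first $c$ middle columns. All rows of $D$ must have the same string in these $c$ columns. Every active row outside $D$ must have a lexicographically smaller string there.

Within a frame we write $F(X,Y,u)$, where $X,Y\subseteq D$ and $u$ lists the remaining middle columns. Put
$$\eta_c=2^{-1-14Lc},\qquad\Gamma_c=(2^{m-c}+2)L^3.$$
Note that $\eta_c\ge2^{-\ell}$ for $c\le m$.

**Lemma 7** *Take a frame of depth $c\le m$ and $u\in G_{c+1}\times\dots\times G_m$. Let $H\subseteq\mathcal A\times\mathcal B$ be a set of disjoint pairs of measure at least $\eta_c$, on which $|F(X,Y,u)|\ge a>0$. Then there are $(X,Y)\in\mathcal A\times\mathcal B$ and $u^*\in G_{c+1}\times\dots\times G_m$ with*
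$$|F(X,Y,u^*)|\ge2^{\Gamma_c}a.$$

*Proof.* We use downward induction on $c$.

Let $c=m$. If $X\cap Y\ne\emptyset$, the maximum is an active row of $D$ of highest level. Otherwise it is the largest of the sentinel and the active rows outside $D$, which does not depend on $X,Y$. Every level retains at least $\lfloor k/T\rfloor-2mh\ge k/(2T)$ rows. So Lemma 6 applies to $F\cdot1_{\mathcal A\times\mathcal B}$.

For $c<m$ we apply the induction hypothesis twice: first with 0 in middle column $c+1$, and then with 1. We will use the following averaging fact. Given a set of disjoint pairs of positive measure, the flags of any chosen rows can be fixed so that the measure on the remaining rows does not decrease. The fixed rows are then inactive, and an enclosing rectangle restricts to a rectangle.

*Step 1: write zeros.* Apply Lemma 5 to $u_{c+1}$ with $S=\emptyset$ and $b=0$. Each pair in $H$ determines a section. So one listed point $v$ gives $|F|\ge2^{-L^3/2}a$ on a subset of $H$ of measure at least $2^{-L}\eta_c$.

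By averaging, fix the flags of the at most $h$ rows of $D$ on which $v=1$. Call the remaining set of rows $D'$. We now have a frame of depth $c+1$.

*Step 2: remove outliers.* Call a family $\mathcal A'$ of subsets of $D'$ *round* if
$$f(X)^2\le2^{4L}\,\mathbb E[f^2\mid\mathcal A']$$
for every $X\in\mathcal A'$ and every section $f$ in the corresponding flag column. Lemma 4 with $t=1$ finds, in any nonempty family, a round subfamily of at least half its measure. Every subset of $D'$ has probability at least $q^k$. Repetition therefore partitions any family into at most $1+k\log(1/q)\le2^L$ round families.

Partition both sides of our rectangle in this way. One product $\mathcal A'\times\mathcal B'$ of round families contains pairs from Step 1 of total measure at least $2^{-3L}\eta_c\ge\eta_{c+1}$.

*Step 3: the first gain.* The induction hypothesis gives $u'\in G_{c+2}\times\dots\times G_m$ such that
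$$M:=\max_{\mathcal A'\times\mathcal B'}|F(X,Y,v,u')|\ge2^{\Gamma_{c+1}-L^3/2}a.$$
Roundness, used on each side, shows that $F(X,Y,v,u')^2$ has mean at least $2^{-8L}M^2$ on this rectangle. Thus $|F|\ge2^{-5L}M$ on a subset $H'$ of relative measure at least $2^{-9L}$. The measure of $H'$ is at least $2^{-12L}\eta_c$.

*Step 4: fix the active rows.* Pairs in $H'$ may intersect. For $S\subseteq D'$, let
$$H_S=\{(X\setminus S,\,Y\setminus S):(X,Y)\in H',\ X\cap Y=S\},$$
and let $\mu_S$ be its measure over $D'\setminus S$. The measure of $H'$ equals $\sum_Sq^{2|S|}\mu_S$. Since $\sum_S(2q^2)^{|S|}\le(1+2q^2)^k<2$, some $S$ satisfies
$$\mu_S\ge2^{|S|}\,2^{-12L-1}\eta_c.$$
As $\mu_S\le1$, this forces $|S|\le\ell$. Fix both flags to 1 on $S$. This step resembles the restoration of density in lifting theorems [12].

*Step 5: write ones, and gain again.* The point $v$ vanishes on $S$, so Lemma 5 applies to it with $b=1$. One listed point $v'$ gives
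$$|F(X,Y,v',u')|\ge2^{-L^3/2-5L}M$$
on a subset of $H_S$ of measure at least $2^{-13L-1}\eta_c\ge\eta_{c+1}$.

By averaging, fix the flags of the rows of $D'\setminus S$ on which $v'=0$. Together with $S$, these are at most $h$ rows. The remaining rows have 1 in middle column $c+1$, while the active rows in $S$ have 0. So we again have a frame of depth $c+1$.

The induction hypothesis now gives a pair in the original rectangle, and middle columns in $G_{c+1}\times\dots\times G_m$, at which
$$|F|\ge2^{2\Gamma_{c+1}-L^3-5L}a\ge2^{\Gamma_c}a.\qquad∎$$

*Proof of Theorem 3.* Take the frame of depth 0 with $D=I$, and any $u\in G_1\times\dots\times G_m$. The disjoint pairs have measure $(1-q^2)^k\ge3/4\ge\eta_0$. Lemma 7 with $a=A$ gives a point where $|F|\ge2^{\Gamma_0}A>2^{2^m}A$. This contradicts our assumption. ∎

We can now bound circuits whose output weights are unrestricted.

**Theorem 4** *Fix $0<\delta\le1$, put $\gamma=\delta/200$, and let $n$ be sufficiently large. Consider depth-two circuits with arbitrary real output weights. Suppose that each first-layer gate has integer weights of magnitude at most $2^{n^\gamma}$, except on the bits of at most $n^{1-\delta}$ numbers. These numbers may depend on the gate, and the weights on them are arbitrary.*

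*For every $w\le n^\gamma$, the least size of such a circuit for $MAX$ on $n$ $w$-bit numbers lies between $2^w/n$ and $n2^w$. For $n$-bit numbers the size is at least $2^{\lfloor n^\gamma\rfloor}/n$.*

*Proof.* For the upper bound, write (1) as $\sum_{i,v}(-(n+1))^v\,[x_i=v]$. Each test $[x_i=v]$ is a gate with weights $\pm1$.

For the lower bound, suppose the size is $s<2^w/n$. Put
$$L=\lceil4n^\gamma\rceil,\qquad n'=L^{130}+1\le n^\delta/2,\qquad m=w-4\lceil\log L\rceil.$$
Since $s\ge1$, we have $2^w>n$, and so $1\le m\le L$.

Keep $n'$ randomly chosen numbers and set the others to zero. A given gate retains $w$ or more of its exceptional numbers with probability at most $(n'n^{-\delta})^w\le2^{-w}$. Hence there is a choice for which no gate does.

A gate now depends on a given column only through at most $w$ exceptional bits and one integer of magnitude at most $n'2^{n^\gamma}$. Every linear combination of the gates and a constant therefore has column rank at most
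$$1+s\,2^w\big(2n'2^{n^\gamma}+1\big)\le2^L.$$

By [16], the output weights can be chosen so that the sum $F$ entering the output gate satisfies
$$1\le|F|\le2^{O(s\log(s+1))}\le2^{O(w2^w/n)}.$$
Theorem 3 then gives $2^m=O(w2^w/n)$. But $2^m\ge2^w/(16L^4)$, so $n=O(wL^4)=O(n^{5\gamma})$. This is false for large $n$.

For $n$-bit numbers, set all but the last $\lfloor n^\gamma\rfloor$ bits to zero. ∎

## 3 Concluding Remarks

The depth-3 network of [21] for $MAXIMUM$ cannot be brought down to depth 2 in polynomial size, even if one of the two layers is given arbitrary weights. With small output weights, the cost of two layers is now known up to a logarithmic factor in the exponent for $MAXIMUM$, and up to a constant factor in the exponent for $SORTING$. With arbitrary output weights and the first layer of Theorem 4, it is known up to a factor $n^2$ for short numbers.

Two cases are not settled here. For $n$-bit numbers, the exponent in Theorem 4 is far below the upper bound of Theorem 1. We also prove no lower bound when all weights in both layers are unrestricted, since a single such gate can have exponential column rank.
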